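# A Volume Law for the Generalization Gap of Group Invariant / Equivariant Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sannai, Imaizumi and Kawano proposed that the generalization gap of networks invariant under a permutation group $G$ is governed by the volume $1/|G|$ of the quotient feature space. Later bounds of this kind have constants that depend on the input dimension $n$, and such constants can absorb the whole effect of the group. We determine the gap of invariant Lipschitz networks on uniform inputs up to absolute constants, for every permutation group, every $n\ge3$ and every sample size $m\ge1$. For transitive groups the gap is of order $(m|G|)^{-1/n}$ from the first sample on, unless the group freely permutes points of dimension one or two. We find the exact corrections in those cases, and one formula that covers all groups. The law extends to equivariant networks, and to Gaussian and strongly log-concave inputs. Its case $m=1$ extends the Ajtai–Komlós–Tusnády matching theorem from symmetric groups to all permutation groups.

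## 1 Introduction

Networks that are invariant or equivariant under permutations are standard models for sets, point clouds, images and graphs [Zaheer et al., 2017; Cohen and Welling, 2016; Maron et al., 2019, 2020]. They are expected to generalize well because they treat an entire orbit as one input. Write $R(f)$ for the expected loss of a network $f$, and $R_m(f)$ for its average loss on $m$ samples. We study the *generalization gap* of a class $\mathcal F$,
$$\mathcal G(\mathcal F)=\sup_{f\in\mathcal F}|R(f)-R_m(f)|.$$

Sannai et al. [2021] proposed to measure the effect of $G\le S_n$ by the volume $1/|G|$ of the *quotient feature space* (QFS) $\Delta_G=[0,1]^n/G$. They sought a bound whose constant is independent of $n$ and $m$, so that a large group would guarantee a small gap with few samples. The bound they state is too strong to hold (Section 6.2).

Later work obtained the order $(m|G|)^{-1/n}$, with constants that depend on the input space [Chen et al., 2023; Tahmasebi and Jegelka, 2024]. Since $|G|^{1/n}\le n$, a constant depending on $n$ can hide the entire gain. These results therefore leave open whether volume describes the gap when $n$ is large and $m$ is moderate.

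We settle this question for inputs drawn from the volume measure itself. Our results are as follows.

*(i) The Gap for Every Permutation Group:* We define a quantity $V_m(G)$ from the volumes of $\Delta_G$ and of certain projections of it. We prove that the gap has order $V_m(G)$ for all $G$, $n\ge3$ and $m$ (Theorem 3).

*(ii) The Volume Law:* For a large class of groups, $V_m(G)$ depends only on the volume of the QFS.

**Theorem 1 (Informal Corollary 1).** *Let $G$ act transitively on sites, each with one or more channels. Suppose that no element of order three moves six or fewer coordinates. Then the class $\mathcal F^G$ of invariant Lipschitz networks on uniform inputs satisfies, apart from the contribution of label noise,*
$$c\left(\frac{\mathrm{vol}(\Delta_G)}{m}\right)^{1/n}\le\ \mathbb E\,\mathcal G(\mathcal F^G)\ \le\ C\left(\frac{\mathrm{vol}(\Delta_G)}{m}\right)^{1/n}\qquad\text{for all }m\ge1,$$
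*where $c$ and $C$ are absolute constants.*

Thus the $m|G|$ strongly dependent points of an augmented sample do as well, up to a constant factor in the gap, as $m|G|$ independent points. Table 1 gives examples, including two exceptions to the law.

*(iii) Other Inputs and Equivariance:* We extend the law to Gaussian inputs and to a class of inputs with dependent coordinates (Theorem 4). Equivariant networks have the same gap as invariant ones (Theorem 5).

| Data | Group | $n$ | Order of the gap |
|---|---|---|---|
| cyclic signals, $n\ge7$ | $C_n$ | $n$ | $m^{-1/n}$ |
| weighted graphs | $S_a$ | $\binom a2$ | $m^{-1/n}$ |
| points in $\mathbb R^d$, $d\ge3$ | $S_a$ | $ad$ | $a^{-1/d}m^{-1/n}$ |
| sets of $b$ such point sets | $S_a\wr S_b$ | $abd$ | $a^{-1/d}b^{-1/(ad)}m^{-1/n}$ |
| sets of symmetric elements | $S_a\times H$ | $aN$ | $(m\,a!\,\lvert H\rvert)^{-1/n}$ |
| points in $\mathbb R^2$, $\log m\le a$ | $S_a$ | $2a$ | $\sqrt{a^{-1}\log(2+a/\log(em))}$ |
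| points in $\mathbb R$, $\log m\le a$ | $S_a$ | $a$ | $1/\sqrt{a\log(em)}$ |

*Table 1: Two-sided estimates with absolute constants. Here $a\ge9$, and $H\le S_N$ is transitive with $N\ge3$. For $\log m\ge a$, the last two rows take the form of the third.*

The proof has two main parts. The first is an inequality that bounds the number of orbits of any permutation group by volumes. It decomposes the group into a tree, and its constant does not grow with the depth of the tree. The second is a small-ball estimate on the QFS, which shows that each term of this bound is necessary.

### 1.1 Related Work

Sokolić et al. [2017] and Sannai et al. [2021] connect invariance to generalization through covering numbers. The closest later results are those of Chen et al. [2023] and Tahmasebi and Jegelka [2024], described above. They allow arbitrary input distributions, whereas a volume law with absolute constants requires an assumption on the inputs (Section 6.1). Gains for kernel regression are studied by Bietti et al. [2021] and Tahmasebi and Jegelka [2023]. Bounds across input sizes for sets and graphs are given by Levin et al. [2025] and Levin and Chandrasekaran [2026].

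For $m=1$ and $G=S_a$ acting on $a$ points, our problem is random optimal matching. Its rates are classical [Ajtai et al., 1984; Talagrand, 1992]. We take smoothing by the heat kernel from Ambrosio et al. [2019] and Bobkov and Ledoux [2021], and the Föllmer coupling from Lehec [2013] and Mikulincer [2021].

Decomposing a permutation group into small layers and alternating layers is a standard method [Babai et al., 1992; Pyber, 1993]. Duyan et al. [2018] use it to show that the distinguishing number of a transitive group has order $|G|^{1/n}$. The idea that volumes of projections control a covering problem comes from lattice theory [Kannan and Lovász, 1988; Regev and Stephens-Davidowitz, 2024].

### 1.2 Notation

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, $I=[0,1]^n$, and $\lambda$ is the uniform measure on a cube. We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt n$, so that $I$ has $\|\cdot\|$-diameter one. Put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

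The letters $c,C$ and the relations $\lesssim,\asymp$ involve absolute constants only. We write $\mathrm{KL}$ for relative entropy, and $W_2$ for the quadratic Wasserstein distance with respect to $|\cdot|$. If $G$ acts on a set $T$, then $G^T$ is the induced permutation group. For a measure $\mu$, the average of its $G$-translates is $\mu^G$. We always write
$$\rho=(m|G|)^{-1/n}.$$
All proofs are in Appendix A.

## 2 Definition and Problem Setting

### 2.1 Invariance / Equivariance and Deep Neural Network

A group $G\le S_n$ acts on $\mathbb R^n$ by permuting coordinates. A deep neural network (DNN) is a finite composition of affine maps and coordinatewise ReLUs, of any width and depth.

**Definition 1 (Lipschitz Invariant / Equivariant DNNs).**

- $\mathcal F^G$ is the set of DNNs $f:\mathbb R^n\to[0,1]$ with $f(gx)=f(x)$ for all $g\in G$, and $|f(x)-f(x')|\le\|x-x'\|$.
- $\tilde{\mathcal F}^G$ is the set of DNNs $f:\mathbb R^n\to[0,1]^n$ with $f(gx)=gf(x)$ for all $g\in G$, and $\|f(x)-f(x')\|\le\|x-x'\|$.

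**Definition 2 (Homogeneous and Thick Groups).** A group $G$ is *homogeneous* if its orbits on $[n]$ are isomorphic as $G$-sets. It is *thick* if, in addition, every element of order three moves more than six coordinates.

**Example 1.** A transitive group acting simultaneously on $d$ channels is homogeneous. It is thick whenever $d\ge3$. The groups in the first five rows of Table 1 are thick.

### 2.2 Formulation of Learning Problem

Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent copies of $(X,Y)\in\mathbb R^n\times[0,1]$, and let $P_X$ be the law of $X$. The loss $L:[0,1]^2\to[0,1]$ is 1-Lipschitz in its first argument. Set
$$R(f)=\mathbb E\,L(f(X),Y),\qquad R_m(f)=\frac1m\sum_iL(f(X_i),Y_i).$$
Our lower bounds already hold in the *null problem*, where $Y=0$ and $L(y,y')=|y-y'|$.

## 3 Quotient Feature Spaces

The QFS $\Delta_G=I/G$ carries the distance $d_G(x,y)=\min_{g\in G}|x-gy|$. An invariant network sees the inputs only through the augmented sample
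$$\hat\mu=\frac1{m|G|}\sum_{i=1}^m\sum_{g\in G}\delta_{gX_i}.$$

### 3.1 Volume Measurement of QFS

The total volume cannot describe every group. A group may be very large and still fix half of the coordinates. Unordered points on a line or in a plane also behave differently from what their volume suggests. The following notion accounts for both effects.

**Definition 3 (Clouds).** A *cloud of shape $(a,d)$*, where $a\ge1$ and $d\in\{1,2\}$, is a set $Q$ of $a$ disjoint $d$-element subsets of $[n]$. Its *support* is their union. A *cloud system* is a $G$-invariant family $\mathcal Q$ of clouds with disjoint supports, possibly empty.

A cloud views its coordinates as $a$ unordered points in dimension $d$. The QFS of $k$ unordered points has volume $1/k!$. Accordingly, for $\varepsilon>0$ we put
$$v_Q(\varepsilon)=\max_{0\le k\le a}\log\frac1{k!\,\varepsilon^{dk}}=\sum_{k=1}^a\log_+\frac1{k\varepsilon^d}.$$
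The term $k=1$ of the sum shows that
$$v_Q(\varepsilon/s)\ge v_Q(\varepsilon)+\log s\qquad(\varepsilon\le1\le s).\tag{1}$$

**Definition 4 (Volume Profile).** Let
$$\Lambda_G(\varepsilon)=\max_{\mathcal Q}\Big\{\sum_{Q\in\mathcal Q}v_Q(\varepsilon)-\log|G^{\mathcal Q}|\Big\},\qquad V_m(G)^2=\frac1n\int_0^1\big(\Lambda_G(\sqrt t)-\log m\big)_+\,dt,$$
where the maximum runs over all cloud systems.

The function $\Lambda_G$ is nonnegative and nonincreasing, and it vanishes for $\varepsilon\ge1$.

**Example 2.** A single coordinate is a cloud of shape $(1,1)$. Hence every invariant set $S\subset[n]$ gives a cloud system. For $\varepsilon\le1$, its term in $\Lambda_G(\varepsilon)$ is $\log(\mathrm{vol}(\Delta_{G^S})/\varepsilon^{|S|})$. The choice $S=[n]$ gives $V_m(G)\ge\rho/\sqrt2$.

### 3.2 Orbit Counts of QFS

For a summable nonnegative sequence $\alpha=(\alpha_k)$, consider Pólya's weighted count of orbits,
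$$Z_G[\alpha]=\frac1{|G|}\sum_{g\in G}\ \prod_{\text{cycles }\gamma\text{ of }g}\ \sum_k\alpha_k^{|\gamma|}.$$
We write $Z_G(t)$ for its value at $\alpha_k=e^{-\pi^2k^2t}$, $k\ge0$. This is the heat trace of $\Delta_G$. We also write $N_G(s)=|G|^{-1}\sum_gs^{\mathrm{cyc}(g)}$, where $\mathrm{cyc}(g)$ is the number of cycles of $g$. For integer $s$, this counts the orbits on a grid with $s^n$ cells.

**Proposition 1 (Volumes Bound Orbit Counts).**

*(a) For every $G\le S_n$ and $m\ge1$,*
$$\int_0^1\log\Big(1+\frac{Z_G(t)}m\Big)dt\lesssim nV_m(G)^2.$$

*(b) If $G$ is thick, then $\log(1+N_G(s)/m)\lesssim n(s\rho)^{5/2}$ for all real $s\ge1$.*

### 3.3 Matching on QFS

**Theorem 2 (Matching Theorem for Permutation Groups).** *Let $G\le S_n$ and $m\ge1$.*

*(a) If $P_X=\lambda$, then $\mathbb E\,W_2^2(\hat\mu,\lambda)\lesssim nV_m(G)^2$.*

*(b) For any points $x_1,\dots,x_m\in I$,*
$$\lambda\big\{x:\min_id_G(x,x_i)\ge c\sqrt n\,V_m(G)\big\}\ge\tfrac12.$$

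*Moreover, both $\mathbb E\,W_2^2(\hat\mu,\lambda)$ and the integral in Proposition 1(a) have order exactly $nV_m(G)^2$.*

In particular, a random sample is as good as the best designed sample, up to an absolute constant.

### 3.4 Homogeneous Group Case

A *tiling* is a cloud system whose clouds have one common shape $(a,d)$ and whose supports cover $[n]$. For a tiling $\mathcal Q$, put
$$r=\frac{ad}n\log\big(m|G^{\mathcal Q}|\big),\qquad
\omega(\mathcal Q)=\begin{cases}\big(a(1+r)\big)^{-1/2}&\text{if }d=1,\ r\le a,\\[2pt] \big(a^{-1}\log(2+\frac a{1+r})\big)^{1/2}&\text{if }d=2,\ r\le a,\\[2pt] 0&\text{if }r>a.\end{cases}$$

**Proposition 2 (Evaluation of $V_m$).** *If $G$ is thick, then $V_m(G)\asymp\rho$. If $G$ is homogeneous, then*
$$V_m(G)\asymp\rho+\max_{\text{tilings }\mathcal Q}\omega(\mathcal Q),\qquad \rho\lesssim V_m(G)\lesssim\sqrt\rho.$$
*For $S_a$ acting on $a\ge9$ points in dimension $d\le2$, it suffices to use the tiling that consists of this single cloud.*

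## 4 Generalization Bound for Invariant DNNs

**Theorem 3 (Generalization of Invariant DNNs).** *Let $P_X=\lambda$, $G\le S_n$ and $m\ge1$.*

*(a) For any labels and loss, and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal G(\mathcal F^G)\le C\,V_m(G)+C\sqrt{\frac{\log(2/\delta)}m}.$$

*(b) In the null problem, $\mathbb E\,\mathcal G(\mathcal F^G)\asymp V_m(G)$. For every sample, some $f\in\mathcal F^G$ has $R_m(f)=0$ and $R(f)\ge c\,V_m(G)$.*

A term of order $m^{-1/2}$ is unavoidable in (a), since random labels produce it even for a constant network. Combining Theorem 3 with Proposition 2 gives Table 1 and the following statement.

**Corollary 1 (Volume Law).** *Consider the null problem with $P_X=\lambda$. If $G$ is thick, then*
$$\mathbb E\,\mathcal G(\mathcal F^G)\asymp\big(\mathrm{vol}(\Delta_G)/m\big)^{1/n}.$$
*Along any sequence of homogeneous groups and sample sizes, the expected gap tends to zero if and only if $(m|G|)^{1/n}\to\infty$.*

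Independence of the coordinates is not needed for the law.

**Theorem 4 (Gaussian and Dependent Inputs).** *Let $G$ be thick. Suppose that $P_X$ is the image of the standard Gaussian measure on $\mathbb R^n$ under a $G$-equivariant $L_0$-Lipschitz map. Then Theorem 3(a) holds with $L_0\rho$ in place of $V_m(G)$. If $P_X$ also has density at most $\beta^n$, where $\beta\ge1$, then in the null problem*
$$\rho/\beta\lesssim\mathbb E\,\mathcal G(\mathcal F^G)\lesssim L_0\rho.$$

**Remark 1.** The first hypothesis holds for every invariant density $e^{-U}$ with $\nabla^2U\succeq L_0^{-2}\,\mathrm{Id}$. The optimal transport map from the Gaussian to such a density is $L_0$-Lipschitz [Caffarelli, 2000], and it is equivariant because it is unique.

*Proof sketch for Theorem 3:* The gap is controlled by $W_2(\hat\mu,\lambda)$. We run the heat flow from $\hat\mu$. The squared distance is bounded by the time integral of the relative entropy, whose mean at time $t$ is at most $\log(1+Z_G(t)/m)$.

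To bound $Z_G$, we unite coordinates step by step. Each step either discards a small part of the group or removes a product of alternating groups. An alternating layer costs a factor that tends to one geometrically as we move up the tree, so the total loss is bounded. This estimate fails only for layers that permute objects of dimension one or two. We keep these layers as clouds.

For the lower bound, we show that heat flow started from any orbit has relative entropy at least $\Lambda_G(C\sqrt t)$. This forces balls in the QFS to have small measure.

## 5 Generalization Bound for Equivariant DNNs

Here the labels are vectors $Y=f^*(X)$, where $f^*$ is equivariant and 1-Lipschitz. The loss is $\|f(X)-Y\|$.

**Theorem 5 (Generalization of Equivariant DNNs).** *Let $P_X=\lambda$. For every $G\le S_n$ and $m\ge1$, we have $\mathbb E\,\mathcal G(\tilde{\mathcal F}^G)\lesssim V_m(G)$. If $f^*=0$, then $\mathcal G(\tilde{\mathcal F}^G)\gtrsim V_m(G)$ for every sample.*

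Sannai et al. [2021] treat equivariance through the stabilizer $\mathrm{St}(G)$ of a coordinate. For transitive $G$, we have $|\mathrm{St}(G)|^{1/n}=(|G|/n)^{1/n}\asymp|G|^{1/n}$. The two volumes therefore give the same law.

## 6 Discussion and Comparison

### 6.1 Effect of Invariance / Equivariance

For homogeneous groups, the benefit of symmetry is decided by $|G|^{1/n}$. This number is bounded for cyclic shifts and for dense graphs, so these symmetries change the gap by at most a constant factor. It is unbounded for point clouds of fixed dimension. There the gap in the null problem tends to zero as the cloud grows, even with one sample.

Some assumption on the inputs is necessary. Suppose that all $a$ points of an input coincide at one uniform point of $[0,1]^3$. Then the problem is three-dimensional, and the gap is at least $cm^{-1/3}$ however large $a$ is.

Our results concern the uniform gap over all Lipschitz networks, and a particular training algorithm may do better. Also, estimates of the gap up to constant factors do not resolve factors of size $C^n$ in the number of samples.

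### 6.2 Relation with Sannai et al. [2021]

Their Theorem 2 asserts a leading term $\sqrt{C/(|G|m^{2/n})}$ and a remainder of order $m^{-1/2}$, with $C$ independent of $n$ and $m$. Our networks are bounded by one and are 1-Lipschitz for both the Euclidean norm and the supremum norm, so they fall within its scope.

By Theorem 3(b) and Example 2, the gap in the null problem is always at least $c(m|G|)^{-1/n}$. Letting $m\to\infty$ with $n\ge3$ fixed would give $c|G|^{-1/n}\le\sqrt{C/|G|}$. This is false for $G=S_n$ and large $n$. Corollary 1 shows that their volume principle does hold for thick groups and uniform inputs, with the exponent $1/n$ in place of $1/2$.

## 7 Conclusion

We determined the generalization gap of invariant and equivariant Lipschitz networks on uniform inputs for every permutation group, up to absolute constants. The only obstructions to a small gap are the volumes of projections of the QFS, together with clouds of dimension one or two. For thick groups, the volume of the QFS alone gives the answer at every sample size.

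## A Supplement

### A.1 Proof for Section 3.2

We use three facts about finite groups.

- A primitive group of degree $a$ that does not contain $A_a$ has order less than $4^a$ [Praeger and Saxl, 1980].
- Let a subgroup of a finite direct product of nonabelian simple groups project onto every factor. Then it is a direct product of full diagonal subgroups, one for each class of some partition of the factors [Scott, 1980].
- For $a\ge7$, the subgroups of index $a$ in $A_a$ are exactly the $a$ distinct point stabilizers [Dixon and Mortimer, 1996].

#### The tree of a permutation group

Let $\mathcal P$ be a $G$-invariant partition of $[n]$. In this subsection, an *orbit* is a $G$-orbit on the parts of $\mathcal P$. We allow three moves, each of which gives a coarser invariant partition.

- **(M)** Two distinct orbits are related by an equivariant bijection. Unite the corresponding parts.
- **(S)** An orbit $T$ has an invariant partition $T'$ into blocks of size at least two, and $|G^T|\le4^{|T|}|G^{T'}|$. Unite the parts in each block.
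- **(A)** An orbit $T$ has an invariant partition $T'$ into blocks of size $a\ge9$, and $G^{\mathcal P}$ contains $\prod_{J\in T'}\mathrm{Alt}(J)$, acting trivially outside $T$. Unite the parts in each block.

**Lemma 1.** *If $|\mathcal P|\ge2$, then some move is available.*

*Proof.* Suppose that neither (M) nor (S) is available.

*One orbit.* Let $T$ be an orbit with $|T|\ge2$. Choose an invariant partition $T'$ of $T$ with the least block size $a\ge2$, allowing a single block. The group $\Gamma$ induced on a block by its stabilizer is primitive.

Let $K$ be the kernel of $G^T\to G^{T'}$. Since (S) is unavailable, $4^{|T|}<|K|\le|\Gamma|^{|T|/a}$. Hence $|\Gamma|>4^a$, which gives $a\ge9$ and $\Gamma\ge A_a$.

The image of $K$ on each block is a nontrivial normal subgroup of $\Gamma$, so it contains $A_a$. The group $M_T=K\cap\prod_J\mathrm{Alt}(J)$ contains $[K,K]$, so it projects onto every factor. By Scott's lemma it is a product of diagonal copies of $A_a$. Since $M_T$ is normal in the transitive group $G^T$, each copy acts on the same number $j$ of blocks.

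Call two points of $T$ equivalent if they have the same stabilizer in $M_T$. This equivalence is invariant, and its classes have size $j$ by the third fact. If $j\ge2$, the minimality of $a$ gives $j\ge a$. Then
$$|K|\le2^{|T|/a}(a!)^{|T|/a^2}\le(2a)^{|T|/a}\le4^{|T|},$$
which is a contradiction. Thus $j=1$ and $M_T=\prod_J\mathrm{Alt}(J)$.

The simple factors of $M_T$ are permuted transitively, so $M_T$ is minimal normal in $G^T$. Its centralizer is trivial, because distinct points have distinct stabilizers. Distinct minimal normal subgroups commute, so $M_T$ is the only one.

*All orbits.* We have $G^{\mathcal P}\ne1$, since otherwise (M) would be available. Let $M$ be a minimal normal subgroup of $G^{\mathcal P}$. On each orbit $T$ that it moves, $M$ acts faithfully and its image is minimal normal in $G^T$. The image is therefore $M_T$, and $M\cong A_a^k$.

The map $x\mapsto M_x$ identifies $T$ equivariantly with the family of subgroups obtained from $M$ by replacing one simple factor by a subgroup of index $a$. This family does not depend on $T$. Hence all orbits moved by $M$ are isomorphic. Since (M) is unavailable, $M$ moves only one orbit, and (A) is available there. ∎

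Start from the partition into singletons, and apply available moves in any order until only $[n]$ remains. The parts that occur form a rooted tree on which $G$ acts. We distinguish three kinds of internal nodes.

- A node created by (M) or (S) is a *product node*.
- A node created by (A) from children of size $d\le2$ is a *cloud node*. We identify it with the cloud formed by its children.
- Any other node created by (A) is a *giant node*.

The children of a cloud node are leaves, or products of two leaves. An *atom* is a cloud node, or a leaf that is not below a cloud node. The atoms form a cloud system.

#### Counting orbits along the tree

Attach a sequence $\alpha^B$ to each node $B$.

- A leaf receives $\alpha$.
- A product node receives all products of one term from each child.
- A node created by (A) receives two copies of the list of all monomials of degree $a$ in the sequence of a child.

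Nodes in one $G$-orbit receive the same sequence, up to order. Put $\theta_B(\ell)=\sum_k(\alpha^B_k)^\ell$ and $z_B=\log\theta_B(1)$.

**Lemma 2.** *Suppose that $\alpha$ takes values in $[0,1]$. Then $\log Z_G[\alpha]\le z_{[n]}$. At a product node, $z_B$ is the sum of the values at its children. At a node $B$ created by (A), with a child $B'$,*
$$z_B\le\sum_{k=1}^a\log\big(1+2e^{z_{B'}}/k\big).\tag{2}$$

*Proof.* For a partition $\mathcal P$ in the process, let $Z(\mathcal P)$ be the mean over $g\in G$ of $\prod_\gamma\theta_\gamma(|\gamma|)$. Here $\gamma$ runs over the cycles of $g$ on $\mathcal P$, and $\theta_\gamma$ is the function of any part in $\gamma$. The initial value is $Z_G[\alpha]$ and the final value is $e^{z_{[n]}}$. We show that no move decreases $Z(\mathcal P)$.

Consider a cycle of length $\ell$ through a new node $B$. The old cycles that it replaces correspond to the cycles of $g^\ell$ on the children of $B$. One of length $j$, through a child $B'$, contributes $\theta_{B'}(j\ell)\le\theta_{B'}(\ell)^j$. At a product node, the total contribution is therefore at most $\theta_B(\ell)$.

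For (A), multiply the image of $g$ in $G^{\mathcal P}$ by an independent uniform element of $\prod_J\mathrm{Alt}(J)$. This preserves its distribution and its action on the new partition. Given $g$, the return maps of the different new cycles are now independent, and each is uniform on a coset of $A_a$ in $S_a$.

The mean contribution over a coset is at most twice the mean over $S_a$. By the cycle index identity, the mean over $S_a$ is the sum of all monomials of degree $a$ in the numbers $(\alpha_k^{B'})^\ell$. Twice this sum is $\theta_B(\ell)$. This proves the first claim.

The claim for product nodes is immediate. For (2), put $x=e^{z_{B'}}$. Since $\theta_{B'}(j)\le x$ for all $j$,
$$e^{z_B}\le\frac2{a!}\sum_{\sigma\in S_a}x^{\mathrm{cyc}(\sigma)}=2\prod_{k=1}^a\frac{x+k-1}k\le\prod_{k=1}^a\Big(1+\frac{2x}k\Big).\qquad∎$$

We apply the lemma to sequences depending on $t\in(0,1]$, in two settings.

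- **Setting 1.** Here $p=2$ and $\alpha_k=e^{-\pi^2k^2t}$ for $k\ge0$. For all $t>0$, the sum of this sequence is at most $1+t^{-1/2}$.
- **Setting 2.** Here $p=5/2$, the sequence consists of $\lceil t^{-1/p}\rceil$ ones, and the tree is assumed to have no cloud nodes.

Put $\varepsilon=t^{1/p}/30$. We compare $z_B(t)$ with
$$w_B(t)=\begin{cases}\log(1/\varepsilon)&\text{at a leaf},\\ v_B(\varepsilon)&\text{at a cloud node},\\ \sum_{\text{children }B'}w_{B'}(t)&\text{at a product node},\\ a\,(w_{B'}(t)-\log a)_+&\text{at a giant node with a child }B'.\end{cases}$$
Each $w_B$ is nonnegative, continuous, nonincreasing and integrable, and it tends to infinity as $t\to0$. For $r\in\mathbb R$, let
$$F_B(r)=\int_0^1(w_B(t)-r)_+\,dt.$$

**Lemma 3.** *In both settings, $\int_0^1\log(1+Z_G[\alpha]/m)\,dt\lesssim F_{[n]}(\log m)$.*

*Proof. Step 1: $z_B\le w_B$ at leaves and cloud nodes.* At a leaf, $e^{z_B}\le2t^{-1/p}\le1/\varepsilon$.

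Let $B$ be a cloud node of shape $(a,d)$, so that we are in Setting 1. Put $x=t^{-d/2}\ge1$. Then $e^{z_{B'}}\le4x$ for each child $B'$, and $w_B\ge\sum_{k\le a}\log_+(30x/k)$.

If $a\le10x$, then $1+8x/k\le18x/k$ for all $k\le a$, and (2) gives the claim.

Suppose that $a>10x$. The sequence of a child is $e^{-\pi^2|k|^2t}$ with $k\in\mathbb Z_{\ge0}^d$, and its first term is one. The sum of its monomials of degree $a$ is therefore at most $\prod_{k\ne0}(1-e^{-\pi^2|k|^2t})^{-1}$. Expanding the logarithm gives
$$z_B\le\log2+\sum_{j\ge1}\frac{(1+(jt)^{-1/2})^d-1}j\le\log2+3x\sum_{j\ge1}j^{-3/2}\le9x\le\lfloor10x\rfloor\log3\le w_B.$$

*Step 2: regularity of $F_B$.* Define numbers $\sigma_B$ as follows. Put $\sigma_B=1/p$ at a leaf and $\sigma_B=3/p$ at a cloud node. At a product node, take the sum over the children. At a giant node, put $\sigma_B=1.4\,\sigma_{B'}$. By induction $\sigma_B\ge\min(|B|,3)/p$. In particular, $\sigma_B\ge6/5$ whenever $|B|\ge3$.

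We claim that
$$\int_0^\tau\big(w_B(t)-w_B(\tau)\big)dt\ge\sigma_B\tau\qquad(0<\tau\le1).\tag{3}$$
First we note a consequence. For almost every $r$, we have $-F_B'(r)=\tau$, where $\tau$ is the length of the interval $\{w_B>r\}$. Since $w_B(\tau)\ge r$, (3) gives $F_B(r)\ge\sigma_B\tau$. Integrating this differential inequality yields
$$F_B(r-u)\le e^{u/\sigma_B}F_B(r)\qquad(r\in\mathbb R,\ u\ge0).\tag{4}$$

We prove (3) by induction. It is an equality at a leaf. At a cloud node, the terms $k=1,2,3$ of $v_B(\varepsilon)$ are positive on all of $(0,1]$, and each contributes at least $\tau/p$. At a product node, the inequalities for the children add up.

At a giant node, write $\sigma=\sigma_{B'}\ge6/5$. If $w_{B'}(\tau)\ge\log a$, the left side of (3) is at least $a\sigma\tau$. Otherwise it equals $aF_{B'}(\log a)$. By (4) and (3) for the child,
$$aF_{B'}(\log a)\ge a^{1-1/\sigma}F_{B'}(0)\ge9^{1/6}\sigma\ge1.4\,\sigma\tau.$$

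*Step 3: comparison at all nodes.* We prove by induction that
$$\int_0^1(z_B-r)_+\,dt\le\kappa_BF_B(r)\qquad\text{for all }r\in\mathbb R,\tag{5}$$
where $1\le\kappa_B\le C$. By Step 1, we may take $\kappa_B=1$ at leaves and cloud nodes.

At a product node with children $B_i$, choose numbers $r_i$ with sum $r$ as follows. If $r=w_B(\tau)$ for some $\tau$, take $r_i=w_{B_i}(\tau)$. Otherwise $r<w_B(1)$, and we take all $r_i\le w_{B_i}(1)$. In both cases $\sum_iF_{B_i}(r_i)=F_B(r)$. Since $(z_B-r)_+\le\sum_i(z_{B_i}-r_i)_+$, (5) holds with $\kappa_B=\max_i\kappa_{B_i}$.

For a giant node, let $\xi$ be a standard logistic variable, so that $\log(1+e^x)=\mathbb E(x+\xi)_+$. Let $E$ be an independent standard exponential variable, and put $U=\log2+E+\xi_+$. By (2),
$$z_B\le\int_0^a\log(1+2e^{z_{B'}}/u)\,du\le a\,\mathbb E(z_{B'}-\log a+U)_+.$$
For $r\ge0$, Jensen's inequality, the induction hypothesis and (4) give
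$$\int_0^1(z_B-r)_+dt\le a\kappa_{B'}\,\mathbb E\,F_{B'}\Big(\log a+\frac ra-U\Big)\le\kappa_{B'}\,\mathbb Ee^{U/\sigma_{B'}}\cdot aF_{B'}\Big(\log a+\frac ra\Big).$$
The last factor is $F_B(r)$. Since $\mathbb Ee^{5U/6}<\infty$ and $\sigma_{B'}\ge6/5$, Jensen's inequality gives $\mathbb Ee^{U/\sigma_{B'}}\le e^{C/\sigma_{B'}}$. Thus (5) holds for $r\ge0$ with $\kappa_B=e^{C/\sigma_{B'}}\kappa_{B'}$. It then holds for $r<0$, because $F_B(r)=F_B(0)+|r|$ and $(z_B-r)_+\le(z_B)_++|r|$.

Along any path toward the root, $\sigma_B$ is nondecreasing, and it grows by the factor $1.4$ at each giant node. The exponents $C/\sigma_{B'}$ along the path therefore have a bounded sum. This proves $\kappa_B\le C$.

*Step 4: the root.* Since $n\ge3$, we have $\sigma_{[n]}\ge6/5$. Lemma 2, (5) and (4) give
$$\int_0^1\log\Big(1+\frac{Z_G[\alpha]}m\Big)dt\le\mathbb E\int_0^1(z_{[n]}-\log m+\xi_+)_+dt\le C\,\mathbb Ee^{5\xi_+/6}\,F_{[n]}(\log m).\qquad∎$$

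**Lemma 4.** *Fix $t$. Let $\mathcal Q$ be the set of atoms all of whose giant ancestors $B$ have $w_B(t)>0$. Then $\mathcal Q$ is a cloud system, and*
$$w_{[n]}(t)\le\sum_{Q\in\mathcal Q}v_Q(\varepsilon/16)-\log|G^{\mathcal Q}|.$$

*Proof.* The set $\mathcal Q$ is invariant because $w_B$ is constant on $G$-orbits of nodes. Let $\mathcal A$ be the set of giant nodes such that $w(t)>0$ at the node and at all its giant ancestors. Write $a_B$ for the number of children of $B$. Unfolding the definition of $w$ gives
$$w_{[n]}(t)=\sum_{Q\in\mathcal Q}v_Q(\varepsilon)-\sum_{B\in\mathcal A}a_B\log a_B.$$

We follow the set of nodes $\mathcal Q_0=\mathcal Q$ through the process. At each move, replace every member that is being united by its parent. This gives invariant sets $\mathcal Q_j$, the last of which has at most one element.

A move (M) leaves $|G^{\mathcal Q_j}|$ unchanged and does not increase $|\mathcal Q_j|$. A move (S) or (A) on an orbit $T$ changes nothing unless $T\subset\mathcal Q_j$. In that case $|\mathcal Q_j|$ drops by at least $|T|/2$, and the kernel of $G^{\mathcal Q_j}\to G^{\mathcal Q_{j+1}}$ embeds in the kernel of $G^T\to G^{T'}$.

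For (S), this kernel has order at most $4^{|T|}$, and the sizes $|T|$ sum to at most $2|\mathcal Q|$. For (A), it has order at most $(a!)^{|T'|}$. The new nodes are then proper ancestors of atoms in $\mathcal Q$, so they are giant nodes and belong to $\mathcal A$. Hence
$$\log|G^{\mathcal Q}|\le|\mathcal Q|\log16+\sum_{B\in\mathcal A}a_B\log a_B.$$
The lemma follows from (1). ∎

#### The tree of a homogeneous group

If $G$ is homogeneous, begin with moves (M) until a single orbit remains. Every later move then acts on all parts at once. The atoms therefore form a tiling $\mathcal Q^*$, and the system in Lemma 4 is either $\mathcal Q^*$ or empty. Thus
$$w_{[n]}(t)\le\Big(\sum_{Q\in\mathcal Q^*}v_Q(t^{1/p}/480)-\log|G^{\mathcal Q^*}|\Big)_+.\tag{6}$$

Suppose that cloud nodes occur. Just before they are created, all parts have size $d\le2$, and some $g\in G$ induces a 3-cycle on the parts. Then $g^2$ has order three and moves $3d\le6$ coordinates.

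A thick group therefore has no cloud nodes, and its tiling $\mathcal Q^*$ consists of the single coordinates. In this case (6) gives
$$F_{[n]}(\log m)\le n\int_0^\infty\log_+\frac{480\rho}{t^{1/p}}\,dt=\frac np(480\rho)^p.\tag{7}$$

**Proof of Proposition 1.** For (a), use Setting 1. Lemma 4 gives $w_{[n]}(t)\le\Lambda_G(\sqrt t/480)$. Hence $F_{[n]}(\log m)\le480^2\,nV_m(G)^2$, and Lemma 3 applies.

For (b), use Setting 2. Lemma 3 and (7) give
$$\int_0^1\log\big(1+N_G(\lceil t^{-1/p}\rceil)/m\big)dt\lesssim n\rho^p.$$
For $t\le s^{-p}$, the integrand is at least $\log(1+N_G(s)/m)$. This proves (b). ∎

### A.2 Proof for Section 3.3

Let $P_t$ be the semigroup of reflected Brownian motion on $I$, with generator $\frac12\Delta$. A measure on $I$ lifts to the torus $(\mathbb R/2\mathbb Z)^n$ by giving its coordinates independent random signs. This lift commutes with heat flow, and it preserves $W_2$ and the relative entropy with respect to the uniform measure. We may therefore use the following two facts about flat tori.

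First, the logarithmic Sobolev inequality of the circle tensorizes [Bakry et al., 2014]. Hence $\mathrm{KL}(P_t\mu\|\lambda)\le e^{-ct}\,\mathrm{KL}(\mu\|\lambda)$, with $c$ independent of $n$.

Second, heat flow on a compact manifold of nonnegative Ricci curvature satisfies the evolution variational inequality [Daneri and Savaré, 2008]. In our normalization it reads
$$W_2^2(P_T\mu,\nu)+\int_0^T\big(\mathrm{KL}(P_t\mu\|\lambda)-\mathrm{KL}(\nu\|\lambda)\big)dt\le W_2^2(\mu,\nu).\tag{8}$$

The next lemma comes from the Föllmer coupling [Lehec, 2013; Mikulincer, 2021, Eq. (16)], moved to the torus and integrated by parts. We claim no novelty for it, and include the proof for completeness.

**Lemma 5.** *Every probability measure $\mu$ on $I$ satisfies $W_2^2(\mu,\lambda)\lesssim\int_0^1\mathrm{KL}(P_t\mu\|\lambda)\,dt$.*

*Proof.* Work on the torus. Let $u_t$ be the density of $P_t\mu$, and put $H(t)=\mathrm{KL}(P_t\mu\|\lambda)$. Then $\int|\nabla\log u_t|^2u_t\,d\lambda=-2H'(t)$.

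Fix $0<\delta<T$. For $0\le s\le T-\delta$, solve
$$dy_s=b_s\,ds+dB_s,\qquad b_s=\nabla\log u_{T-s}(y_s),\qquad y_0\sim P_T\mu,$$
where the Brownian motion $B$ is independent of $y_0$. The drift is smooth and bounded. The Fokker–Planck equation gives $y_s\sim P_{T-s}\mu$.

The function $h=\log u_{T-s}$ satisfies $\partial_sh+\frac12\Delta h+\frac12|\nabla h|^2=0$. Taking its gradient and applying Itô's formula shows that $b_s$ is a martingale. Hence $\mathbb E\langle b_s,b_{s'}\rangle=-2H'(T-s)$ for $s\le s'$.

Coupling $y_{T-\delta}$ with $y_0+B_{T-\delta}$ gives
$$W_2^2(P_\delta\mu,P_{2T-\delta}\mu)\le\mathbb E\Big|\int_0^{T-\delta}b_s\,ds\Big|^2=-4\int_\delta^T(t-\delta)H'(t)\,dt\le4\int_0^\infty H(t)\,dt.$$
Let $\delta\to0$ and $T\to\infty$. Finally, exponential decay and monotonicity of $H$ give $\int_1^\infty H\lesssim H(1)\le\int_0^1H$. ∎

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, for all $G\le S_n$, $y\in I$ and $t>0$,*
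$$\mathrm{KL}\big((P_t\delta_y)^G\,\|\,\lambda\big)\ge\Lambda_G(\sqrt t/c_1).$$

*Proof.* For permutation groups $K\le K'$, the measure $\mu^{K'}$ is an average of $[K':K]$ translates of $\mu^K$. Therefore
$$\mathrm{KL}(\mu^K\|\lambda)-\log[K':K]\le\mathrm{KL}(\mu^{K'}\|\lambda)\le\mathrm{KL}(\mu^K\|\lambda).\tag{9}$$

*Reduction to one cloud.* For a cloud $Q$, let $E_Q$ be the group of all permutations of its support that preserve $Q$. Its order is $(d!)^aa!$. Let $h_Q$ be the relative entropy of the marginal of $P_t\delta_y$ on this support, after averaging over $E_Q$.

Take a cloud system $\mathcal Q$, with total support $S$. The group $G^S$ normalizes $E=\prod_QE_Q$, and $[EG^S:E]=|G^{\mathcal Q}|$. Pass to the marginal on $S$, and apply (9) to $G^S\le EG^S$ and to $E\le EG^S$. Since $P_t\delta_y$ is a product measure, we obtain
$$\mathrm{KL}\big((P_t\delta_y)^G\|\lambda\big)\ge\sum_{Q\in\mathcal Q}h_Q-\log|G^{\mathcal Q}|.$$
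It remains to prove, for a cloud of shape $(a,d)$, that
$$h_Q\ge\sum_{k=1}^a\log_+(x/k),\qquad\text{where }x=(c_1/\sqrt t)^d.\tag{10}$$
We combine two estimates.

*A volume estimate.* Folding a Gaussian variable into $[0,1]$ does not increase its differential entropy. By (9),
$$h_Q\ge\sum_{k=1}^a\log\frac{(2\pi et)^{-d/2}}{2k}.\tag{11}$$

*A fluctuation estimate.* Let $q\ge1$ be an integer with $N:=q^d\le a$. Divide $[0,\frac12]$ if $d=1$, or $[0,\frac12]\times[\frac12,1]$ if $d=2$, into $N$ cubes of side $1/(2q)$. Let $\psi_j$ be $4q$ times the distance to the complement in $\mathbb R^d$ of the $j$-th cube. If $d=2$, add its mirror image under the exchange of the two coordinates.

The functions $\psi_j$ take values in $[0,1]$. Their supports have disjoint interiors, and each has measure $1/(2N)$. The map $\psi=(\psi_j)_{j\le N}$ is $4q$-Lipschitz into $\mathbb R^N$. Writing $x_1,\dots,x_a\in[0,1]^d$ for the points of the cloud, define the $E_Q$-invariant statistic
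$$\Phi=\sqrt{N/a}\,\sum_{i=1}^a\psi(x_i).$$

Let $\varphi$ be the characteristic function of the value of $\psi_j$ at a uniform point of its support. It depends only on $d$, and $|\varphi(u)|\le1-cu^2$ for $|u|\le1$. For $\zeta\in\mathbb R^N$,
$$\big|\mathbb E_\lambda e^{i\langle\zeta,\Phi\rangle}\big|=\Big|\frac12+\frac1{2N}\sum_j\varphi\big(\zeta_j\sqrt{N/a}\big)\Big|^a\le\prod_j\exp\Big(-\frac c2\,\zeta_j^2\,\mathbf 1_{|\zeta_j|\le1}\Big).$$
Average over a standard Gaussian $\zeta$, as in Esseen's concentration inequality. This gives an absolute constant $c_2\in(0,1]$ such that
$$\mathbb E_\lambda e^{-|\Phi-u|^2/2}\le e^{-2c_2N}\qquad\text{for all }u\in\mathbb R^N.$$

Under $P_t\delta_y$, the points are independent, and each has mean square displacement at most $d\,t\le2t$. If $u$ is the mean of $\Phi$ under this measure, then $\mathbb E|\Phi-u|^2\le32Nq^2t$. Apply the Donsker–Varadhan inequality with the invariant test function $-|\Phi-u|^2/2$. It gives
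$$h_Q\ge2c_2N-16Nq^2t.\tag{12}$$

*Proof of (10).* There is nothing to prove if $x\le1$. Put $\eta=c_2/4$.

If $x\ge\eta a$, then $\log_+(x/k)\le\log(x/(\eta k))$ for all $k\le a$. Thus (11) implies (10) when $c_1$ is small enough.

If $1<x<\eta a$, take $q=\lceil(x/c_2)^{1/d}\rceil$. Then $x/c_2\le N\le4x/c_2<a$. Also $q^2t\le4c_1^2/c_2^2\le c_2/16$ when $c_1$ is small enough. By (12),
$$h_Q\ge c_2N\ge x\ge\max_k\log(x^k/k!),$$
which implies (10). ∎

**Proof of Theorem 2.** (a) Let $k_t$ be the kernel of $P_t$, and let $u_t$ be the density of $P_t\hat\mu$. Then $u_t(y)$ is an average of $m$ independent variables of mean one. Each has second moment $|G|^{-1}\sum_gk_{2t}(y,gy)$.

The integral of $k_{2t}(y,gy)$ over $y$ factorizes over the cycles of $g$. A cycle of length $\ell$ contributes $\sum_{k\ge0}e^{-\pi^2k^2\ell t}$. Hence $\mathbb E\int u_t^2\,d\lambda\le1+Z_G(t)/m$. By Jensen's inequality,
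$$\mathbb E\,\mathrm{KL}(P_t\hat\mu\|\lambda)\le\log(1+Z_G(t)/m).$$
Lemma 5 and Proposition 1(a) now prove (a).

(b) Suppose that a ball $A=\{x\in I:d_G(x,y)\le D\}$ has $\lambda(A)\ge1/(2m)$. Put $\nu=\lambda(\cdot\mid A)$ and $\mu=(\delta_y)^G$. Then $\mathrm{KL}(\nu\|\lambda)\le\log2m$.

Pair $x\sim\nu$ with a nearest point of the orbit of $y$, and apply a uniform element of $G$ to both points. This coupling shows that $W_2(\mu,\nu)\le D$.

Apply (8) and Lemma 6, with $T$ the time at which $\Lambda_G(\sqrt t/c_1)$ falls to $\log2m$. After a change of variable,
$$D^2\ge\frac{c_1^2}4\int_0^\infty\big(\Lambda_G(\sqrt t/2)-\log2m\big)_+dt\ge\frac{c_1^2}4\,nV_m(G)^2.$$
The last step uses (1), which gives $\Lambda_G(\varepsilon/2)\ge\Lambda_G(\varepsilon)+\log2$ whenever $\Lambda_G(\varepsilon)>0$. Thus every ball of radius $c_1\sqrt n\,V_m(G)/4$ has measure less than $1/(2m)$. A union bound proves (b).

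Part (b) implies $W_2^2(\hat\mu,\lambda)\gtrsim nV_m(G)^2$ for every sample. For any tree in Setting 1, we have therefore proved
$$nV_m(G)^2\lesssim\mathbb E\,W_2^2(\hat\mu,\lambda)\lesssim\int_0^1\log\Big(1+\frac{Z_G(t)}m\Big)dt\lesssim F_{[n]}(\log m)\lesssim nV_m(G)^2.\tag{13}$$
This gives the last assertion of the theorem. ∎

### A.3 Proof for Section 3.4

**Proof of Proposition 2.** For thick $G$, the claim follows from (13), (7) and Example 2.

For a tiling $\mathcal Q$, define $V_m(\mathcal Q)$ as in Definition 4, using only this system. Clearly $V_m(\mathcal Q)\le V_m(G)$. For homogeneous $G$, (13) and (6) give $V_m(G)\lesssim V_m(\mathcal Q^*)$. It remains to evaluate $V_m(\mathcal Q)$.

Let $x\ge1$ solve $\sum_{k\le a}\log_+(x/k)=r$. Then
$$V_m(\mathcal Q)^2=\frac1{ad}\sum_{k=1}^a\int_0^1\log_+\frac{t^{-d/2}}{\max(k,x)}\,dt=\frac1{2a}\sum_{k=1}^a\max(k,x)^{-2/d}.\tag{14}$$
The kernel of $G\to G^{\mathcal Q}$ lies in $\prod_QE_Q$. Therefore
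$$\rho^{-ad}\le(d!)^a\,a!\,e^r.\tag{15}$$

If $r>a$, then $x=(a!\,e^r)^{1/a}\ge a$. In this case (14) and (15) give $V_m(\mathcal Q)\le\rho$.

If $r\le a$, then $\max(1,r)\le x\le e(1+r)$. The lower bound follows from $x^k/k!\le e^x$. For $r>0$, the upper bound follows from $r\ge k\log(x/k)$ with $k=\lceil r\rceil$. For $r=0$, we have $x=1$. The sum in (14) thus has order $1/(1+r)$ if $d=1$, and order $\log(2+a/(1+r))$ if $d=2$. Hence $V_m(\mathcal Q)\asymp\omega(\mathcal Q)$.

Together with Example 2, this proves the formula for $V_m(G)$. When $r\le a$, (15) gives $\rho\ge(2ea)^{-1/d}$, while $\omega(\mathcal Q)\lesssim a^{-1/(2d)}$. Since also $\rho\le\sqrt\rho$, we obtain $V_m(G)\lesssim\sqrt\rho$.

Finally, let $S_a$ act on $a\ge9$ points in dimension $d\le2$. After uniting the channels, one move (A) reaches the root. Hence $\mathcal Q^*$ is the single cloud. ∎

### A.4 Proof for Section 4

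**Lemma 7.** *Let $P_X$ be any input law with finite second moment, and put $W=\mathbb E\,W_2(\hat\mu,P_X)/\sqrt n$.*

*(a) With probability at least $1-\delta$, we have $\mathcal G(\mathcal F^G)\le8W+C\sqrt{\log(2/\delta)/m}$. In the null problem, $\mathbb E\,\mathcal G(\mathcal F^G)\le W$.*

*(b) For every sample, some $f\in\mathcal F^G$ vanishes at all $X_i$ and satisfies*
$$f(x)\ge\min\Big\{1,\ \frac{\min_id_G(x,X_i)}{2\sqrt n}\Big\}.$$

*Proof.* If $f$ is invariant and 1-Lipschitz for $\|\cdot\|$, then
$$\Big|\frac1m\sum_if(X_i)-\int f\,dP_X\Big|=\Big|\int f\,d(\hat\mu-P_X)\Big|\le\frac{W_2(\hat\mu,P_X)}{\sqrt n}.\tag{16}$$
This proves the claim for the null problem.

In general, let $\epsilon_i$ be independent random signs. Symmetrization, contraction and desymmetrization [Ledoux and Talagrand, 1991] give
$$\mathbb E\,\mathcal G(\mathcal F^G)\le\frac2{\sqrt m}+4\,\mathbb E\sup_{f\in\mathcal F^G}\Big|\frac1m\sum_i\epsilon_if(X_i)\Big|\le8W+\frac6{\sqrt m}.$$
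Changing one observation changes the gap by at most $1/m$. McDiarmid's inequality now gives (a).

For (b), choose a finite invariant set $\mathcal U$ of unit vectors such that $\max_{u\in\mathcal U}\langle u,x\rangle\ge|x|/2$ for all $x$. Put
$$f(x)=\min\Big\{1,\ n^{-1/2}\min_{i,g}\ \max_{u\in\mathcal U}\ \langle u,x-gX_i\rangle\Big\}.$$
Finite minima and maxima are computed exactly by ReLU networks. The function $f$ is invariant, 1-Lipschitz for $\|\cdot\|$, and takes values in $[0,1]$. It vanishes at each $X_i$ and satisfies the stated bound. ∎

**Proof of Theorem 3 and Corollary 1.** Combine Lemma 7(a) with Theorem 2(a), and Lemma 7(b) with Theorem 2(b). The corollary then follows from Proposition 2. ∎

**Proof of Theorem 4.** *Lower bound.* A Euclidean ball of radius $\varepsilon\sqrt n$ has volume at most $(\sqrt{2\pi e}\,\varepsilon)^n$. Take $\varepsilon=\rho/(10\beta)$. The $m|G|$ balls around the augmented sample then have total probability less than $1/2$. Lemma 7(b) gives the lower bound.

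*Upper bound.* Let $\gamma$ be the standard Gaussian measure. An equivariant map carries the augmented sample from $\gamma$ to the augmented sample from $P_X$. By Lemma 7(a), it therefore suffices to prove $\mathbb E\,W_2(\hat\mu,\gamma)\lesssim\sqrt n\,\rho$ when $P_X=\gamma$.

Let $O_t$ be the Ornstein–Uhlenbeck semigroup with generator $\Delta-x\cdot\nabla$, and let $k_t$ now denote its kernel with respect to $\gamma$. Let $u_t$ be the density of $O_t\hat\mu$ with respect to $\gamma$, and put $H(t)=\mathrm{KL}(O_t\hat\mu\|\gamma)$.

For $M\ge1$, put $\psi(x)=x^2\mathbf 1_{|x|>M}$ and $\Psi(y)=\sum_i\psi(y_i)$. Since $\mathbb Eu_t(y)=1$, Jensen's inequality gives
$$\mathbb EH(t)=\mathbb E\int u_t\log(u_te^{-\Psi})\,d\gamma+\int\Psi\,d\gamma\le\log\mathbb E\int u_t^2e^{-\Psi}d\gamma+Cne^{-M^2/4}.$$
As in the proof of Theorem 2,
$$\mathbb Eu_t(y)^2\le1+\frac1{m|G|}\sum_gk_{2t}(y,gy).$$

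Integrate this against $e^{-\Psi}d\gamma$. A cycle of length $\ell$ contributes $\mathrm{tr}(A^\ell)$, where $A=e^{-\psi/2}O_{2t}e^{-\psi/2}$ acts in dimension one. The operator $A$ is a positive contraction. For $t\le4$, Mehler's formula therefore gives
$$\mathrm{tr}(A^\ell)\le\mathrm{tr}A\le\frac{\int_{\mathbb R}e^{-\psi(x)}dx}{\sqrt{2\pi(1-e^{-4t})}}\le\frac{CM}{\sqrt t},$$
where we may assume $C\ge2$. By Proposition 1(b),
$$\mathbb EH(t)\le\log\Big(1+\frac{N_G(CM/\sqrt t)}m\Big)+Cne^{-M^2/4}\lesssim n\Big(\frac{M\rho}{\sqrt t}\Big)^{5/2}+ne^{-M^2/4}.$$

Put $t_j=4^j\rho^2$, and let $J\ge0$ be least with $t_J\ge1$. For $j\le J$, the choice $M=3\sqrt{j+1}$ gives
$$\mathbb EH(t_j)\lesssim n(j+1)^{5/4}2^{-5j/2}.$$

We use three transport estimates.

- The Ornstein–Uhlenbeck coupling gives $\mathbb E\,W_2^2(\hat\mu,O_{t_0}\hat\mu)\le2nt_0$.
- For $0<s<t$, we have $W_2(O_s\hat\mu,O_t\hat\mu)\le\int_s^t\sqrt{-H'}\le\sqrt{(t-s)H(s)}$ [Otto and Villani, 2000].
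- We have $W_2^2(O_t\hat\mu,\gamma)\le2H(t)$ [Talagrand, 1996].

The triangle inequality now yields
$$\mathbb E\,W_2(\hat\mu,\gamma)\lesssim\sqrt{nt_0}+\sum_{j=0}^J\sqrt{t_j\,\mathbb EH(t_j)}\lesssim\sqrt n\,\rho\sum_{j\ge0}(j+1)^{5/8}2^{-j/4}\lesssim\sqrt n\,\rho.\qquad∎$$

### A.5 Proof for Section 5

**Proof of Theorem 5.** For $f\in\tilde{\mathcal F}^G$, the function $x\mapsto\|f(x)-f^*(x)\|$ is invariant and 2-Lipschitz for $\|\cdot\|$. The upper bound follows from (16) and Theorem 2(a).

For the lower bound, let $f$ be the network of Theorem 3(b). The map $x\mapsto(f(x),\dots,f(x))$ belongs to $\tilde{\mathcal F}^G$, and its loss against $f^*=0$ is $f(x)$. Its empirical loss is zero, and its expected loss is at least $cV_m(G)$. ∎
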